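# The Capacity of a Gabor Filter Bank and the Identifiability of Julesz Textures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Segmentation models based on Julesz ensembles describe a texture by the joint distribution, at one pixel, of the responses to a few Gabor filters. We find the entropy up to which this description is complete. To each finite bank of untruncated Gabor filters we attach an explicit capacity $C$. Fix a countable set of gray levels, and consider the stationary fields that use finitely many of them. For almost every choice of the centers and frequencies of the filters, every ergodic field with entropy less than $C$ per pixel is determined, among all these fields, by its response distribution. For a generic set of real gray levels, the threshold is sharp. There are two mixing fields with entropy less than $C+\varepsilon$ that have exactly the same response distribution and gray-level distribution, yet differ on a proportion at least $1/2-\varepsilon$ of the pixels under every stationary coupling. Their number of gray levels depends on $\varepsilon$. Both statements hold almost surely with integer gray levels, for any Gabor bank, once its taps receive independent uniform relative errors of arbitrarily small size.**

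***Index Terms*—Cramér–Wold theorem, entropy, Gabor filters, identifiability, Julesz ensembles, stationary random fields, texture metamers, texture segmentation.**

## I. Introduction

THE choice of statistics that characterize a texture is a basic problem of image analysis, going back to Julesz [2]. A standard answer is to use distributions of filter responses. The fields that share given distributions form a Julesz ensemble [3]. In this paper, we ask when such an ensemble consists of a single texture.

Our starting point is the fusion model of Destrempes, Angers, and Mignotte [1]. It represents a region by its color distribution and by the joint distribution of nine filter responses, coming from four complex Gabor filters and one Gaussian filter. Their identifiability theorem concerns the parameters of these distributions. For the step from distributions to textures, they rely on a theorem of Zhu, Wu, and Mumford [4], by which the marginals of *all* linear filters determine a stationary field, and on the experience that a small bank is enough. Finite sets of texture statistics are still assessed mainly by synthesis experiments [5], [6].

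Results on finitely many statistics go in both directions. Distinct textures can share their low-order statistics [7]. On the other hand, under a moment condition, one random projection separates two distributions given in advance [8], and finitely many projections determine a Gaussian mixture in finite dimension [9]. These results do not settle our question. A response distribution imposes infinitely many constraints, the unknown is the law of an infinite image, and the competing texture may depend on the bank.

The closest mathematical work concerns almost surely injective maps, in analog compression [10] and in dynamics [11]. Bárány, Simon, and Śpiewak [12] prove projection and embedding theorems that hold for all ergodic measures simultaneously, for families of maps satisfying a transversality condition. Our uniqueness proof follows this line of argument, but replaces transversality by analyticity. The connection arises because, in the plane, the sorted taps of a Gaussian envelope decay geometrically. A Gabor response therefore resembles a Bernoulli convolution [13].

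The converse is the harder part. It is not enough to find two images with the same response at one pixel. We need two *stationary* laws with the same response distribution, and a change in one pixel affects the responses everywhere. Our construction uses random digits in the manner of Salem [14], a lattice point theorem of Margulis and Mohammadi [15], and the Borsuk–Ulam theorem, whose use for matching finitely many statistics goes back to Hobby and Rice [16]. Random multiplicative perturbations, which we use for integer gray levels, appear in [17].

The contributions are the following:

1. an explicit capacity below which almost every Gabor bank determines all ergodic textures over a given countable set of gray levels;
2. exact mixing counterexamples with entropy arbitrarily close to the capacity, for generic gray levels;
3. the same threshold for integer gray levels and any Gabor bank with randomly perturbed taps.

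To our knowledge, no sharp threshold of this kind was known for Gabor banks.

Section II defines the textures, the banks, and the capacity. Section III states the results, and Section IV evaluates them for the architecture of [1]. The proofs of the theorems are in the Appendices.

## II. Textures and Their Gabor Features

### A. Filter Banks Considered

A bank consists of $M$ filters

$$
f_k(t)=\exp\{-Q_k(t-u_k)+2\pi \mathrm i\,\omega_k\cdot t\},\qquad t\in\mathbb Z^2. \tag{1}
$$

Here $Q_k$ is a positive definite quadratic form, $u_k\in\mathbb R^2$ is the center, and $\omega_k\in\mathbb R^2$ is the frequency. A *band-pass* filter takes values in $\mathbb K_k=\mathbb C$, and we set $m_k=2$. A *low-pass* filter has $\omega_k=0$ and takes values in $\mathbb K_k=\mathbb R$, and we set $m_k=1$.

Let $m=\sum_k m_k$ and $g(t)=(f_1(t),\dots,f_M(t))\in\mathbb R^m$. The response of a bounded image $x$ at the site $s$ is

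$$
\Phi_sx=\sum_t x_t\,g(t-s),\qquad \Phi=\Phi_0. \tag{2}
$$

The forms $Q_k$ and the numbers $m_k$ are fixed throughout. "Almost every bank" refers to Lebesgue measure on the centers and the band-pass frequencies.

A vector $u\in\mathbb R^2$ is *Diophantine* if, for some $c,\kappa>0$, we have $|u-z/n|\ge cn^{-\kappa}$ for all $z\in\mathbb Z^2$ and all integers $n\ge1$. We call a bank *regular* if:

- each center $u_k$ is Diophantine;
- $u_k-u_l\notin\mathbb Z^2$ for $k\ne l$;
- no band-pass frequency belongs to $\mathbb Q^2$.

Almost every bank is regular.

### B. Julesz Ensembles

Let $G\subset\mathbb R$ be a countable set of gray levels. A *texture over $G$* is a stationary probability measure $\mu$ on $P^{\mathbb Z^2}$, for some finite $P\subset G$. We write $h(\mu)$ for its entropy per pixel, in nats.

The *response distribution* $H_\mu$ is the law of $\Phi x$ under $\mu$. As in [1, Sec. II-D], this is the joint law of the $m$ responses. The Julesz ensemble of $\mu$ is

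$$
\mathcal J(\mu)=\{\nu \text{ a texture over } G:\ H_\nu=H_\mu\}.
$$

We say that $\mu$ is *determined* if $\mathcal J(\mu)=\{\mu\}$. Any other member of $\mathcal J(\mu)$ is a *metamer* of $\mu$.

### C. Capacity of a Bank

For $\ell\in[0,\infty)^M$, let $A(\ell)$ be the area of the union of the ellipses $\{Q_k\le\ell_k\}$. We define the capacity by

$$
C=\max_{\ell\ne0}\ \frac{m_1\ell_1+\dots+m_M\ell_M}{A(\ell)}. \tag{3}
$$

The maximum exists because $A$ is continuous, homogeneous of degree one, and positive away from $0$. To interpret (3), suppose that the $k$th response is read with precision $e^{-\ell_k}$. The numerator is then the number of nats read, and the denominator is about the number of pixels involved.

In the notation of [1], $Q=2\pi^2(\sigma_x^2x'^2+\sigma_y^2y'^2)$, and the spectral uncertainty of the filter is $\Delta(F)=\sigma_x\sigma_y/2$. The ellipse $\{Q\le\ell\}$ has area $\ell/(4\pi\Delta(F))$. A union has at least the area of each of its members, so

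$$
C\le4\pi\sum_k m_k\,\Delta(F_k). \tag{4}
$$

Equality holds exactly when the forms $Q_k$ are proportional, for instance when all envelopes are isotropic.

## III. Identifiability of Textures

### A. Below the Capacity

*Theorem 1:* Fix a countable set $G\subset\mathbb R$. For almost every bank, every texture over $G$ whose ergodic components have entropy less than $C$ is determined.

The proof is in Appendix I. One exceptional set of banks serves for all textures. No Markov or mixing property is assumed, and the competing texture may have any entropy.

*Corollary 1:* Let the bank satisfy the conclusion of Theorem 1, and let $P\subset G$ be finite.

1. If $\log|P|<C$, then every texture with values in $P$ is determined.
2. Let $\mu$ be an ergodic texture over $G$ with $h(\mu)<C$. Let $x^{(n)}$ be any $n\times n$ images with values in $P$, extended periodically. If their empirical response distributions converge weakly to $H_\mu$, then the frequency of every finite pattern in $x^{(n)}$ converges to its probability under $\mu$.

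*Proof:* The first statement follows from $h\le\log|P|$. For the second, consider the uniform measures on the translates of the images $x^{(n)}$. They lie in a compact set, and $\Phi$ is continuous, so each of their limit points belongs to $\mathcal J(\mu)=\{\mu\}$. ∎

### B. Above the Capacity

Let $\bar d(\mu,\nu)$ be the infimum of $\Pr(X_0\ne X_0')$ over the stationary couplings $(X,X')$ of $\mu$ and $\nu$.

*Theorem 2:* Let the bank be regular, let $0<\varepsilon<1/2$, and let $V\subset\mathbb Z^2$ be finite. For every sufficiently large $q$ and almost every $(v_1,\dots,v_q)\in[0,1]^q$, there are two mixing textures $\mu^+,\mu^-$ over $\mathbb Q+\mathbb Qv_1+\dots+\mathbb Qv_q$ such that:

1. $h(\mu^\pm)<C+\varepsilon$;
2. $H_{\mu^+}=H_{\mu^-}$;
3. $\mu^+$ and $\mu^-$ have the same marginal on $V$;
4. $\bar d(\mu^+,\mu^-)\ge1/2-\varepsilon$.

With $V=\{0\}$, the two textures have the same gray-level distribution and the same response distribution. Thus they agree in both kinds of distribution that are fused in [1].

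The proof is in Appendices II and III, and its plan is as follows. Sparse noise, with entropy slightly above $C$, makes the response distribution smooth. We insert rare patches of all sizes. A patch of radius $j$ places the response at its center in a prescribed cube of side $2^{-j}$, while the responses at all other sites stay smooth. Patches have polynomially small frequency in $j$, and the smooth part has exponentially small detail at scale $2^{-j}$. The patches can therefore cancel any difference at fine scales. The finitely many remaining equations are solved by the Borsuk–Ulam theorem.

*Corollary 2:* For almost every sequence $(v_1,v_2,\dots)\in[0,1]^{\mathbb N}$, the rational span $G$ of $1,v_1,v_2,\dots$ has the following property. For almost every bank,

$$
C=\inf\{h(\mu):\ \mu\text{ is an ergodic texture over }G\text{ that has a metamer}\}. \tag{5}
$$

*Proof:* The only property of the levels used for Theorem 2 is inequality (9) below, which is a Borel condition on the bank and the levels. By Fubini's theorem, we may therefore choose the levels before the bank. Now combine Theorems 1 and 2. ∎

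### C. Integer Gray Levels

Generic gray levels can be replaced by small relative errors in the taps.

*Theorem 3:* Take any bank (1), regular or not, and any $0<r_0<1$. Replace each tap $f_k(t)$ by $(1+\zeta_{k,t})f_k(t)$, where the $\zeta_{k,t}$ are independent and uniform in the ball of radius $r_0$ of $\mathbb K_k$. Almost surely, the following holds for $G=\mathbb Z$.

1. Every texture whose ergodic components have entropy less than $C$ is determined.
2. For every $0<\varepsilon<1/2$ and every finite $V$, there are two mixing textures with properties 1–4 of Theorem 2.

In particular, (5) holds with $G=\mathbb Z$.

The proof is in Appendix IV.

## IV. Numerical Values

The nine real responses of [1] share an isotropic envelope with $\sigma\approx0.168166$. By (4), each contributes $2\pi\sigma^2\approx0.1777$ nats, so

$$
C\approx1.599\text{ nats}\approx2.307\text{ bits per pixel}.
$$

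The bank of [1] has all its centers at the origin, and we make no claim about that exact bank. Our results apply after an arbitrarily small generic change of its centers and frequencies, or after the perturbation of Theorem 3.

The resulting bank determines every texture on four given gray levels. It also determines every ergodic 8-bit texture of entropy at most $2.3$ bits per pixel. Under the perturbation of Theorem 3, it has integer-valued metamers of entropy below $2.31$ bits per pixel. With the same envelope, 16 generic complex Gabor filters have capacity above 8 bits, and so they determine *every* stationary 8-bit texture.

## V. Conclusion

A generic finite Gabor bank characterizes every ergodic texture whose entropy is below its capacity (3). This threshold is sharp for generic gray levels, and for integer gray levels when the taps are perturbed. For proportional envelopes, the capacity is $4\pi$ times the total spectral uncertainty of the real responses.

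The results concern exact distributions, and we give no finite-sample rates. The metamers may use many more than $e^C$ gray levels. We do not know whether $\log|P|>C$ already forces metamers with values in $P$, or whether every texture of entropy above $C$ has one.

## Appendix I

This Appendix proves Theorem 1. Since $G$ has countably many finite subsets, we may fix a finite set $P\subset G$ containing the values of both textures being compared.

Let $\ell$ maximize (3), normalized so that $A(\ell)=1$. Put

$$
W_n=\mathbb Z^2\cap\bigcup_k\{Q_k\le n\ell_k\}.
$$

Then $|W_n|=n+O(\sqrt n)$. These sets form an increasing Følner sequence with $|W_n-W_n|=O(n)$. Hence the pointwise ergodic theorem and the Shannon–McMillan–Breiman theorem hold along them [18]. We use the latter in this form: if $\nu$ is ergodic and $b<h(\nu)$, then sets of at most $e^{bn}$ patterns on $W_n$ have $\nu$-probability tending to $0$.

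The first lemma is a standard universal coding argument.

*Lemma 1:* For each $b>0$, there are sets $\mathcal L_n(b)\subset P^{W_n}$ with at most $e^{bn}$ elements such that

$$
\Lambda_b=\{x:\ x|_{W_n}\in\mathcal L_n(b)\text{ for all large }n\}
$$

has full measure for every ergodic $\nu$ with $h(\nu)<b$.

*Proof:* Consider the laws that fill the blocks of some translate of an $N\times N$ grid independently, according to a positive rational block distribution $r$. There are countably many of them. Let $\Pi$ be a mixture of them all with positive weights, and let $\mathcal L_n(b)$ consist of the patterns of $\Pi$-probability at least $e^{-bn}$.

If $h(\nu)<b'<b$, choose $N$ and $r$ with $\mathrm E_\nu[-\log r]<b'N^2$. Average the negative log-probability of $x|_{W_n}$ over the $N^2$ translates of the grid. By the ergodic theorem, this average is eventually less than $b'n$, almost surely. One translate therefore gives probability at least $e^{-b'n}$, and $\Pi$ eventually gives probability at least $e^{-bn}$. ∎

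*Proof of Theorem 1:* Put $z_k=\nabla Q_k(u_k)+2\pi\mathrm i\,\omega_k\in\mathbb K_k^2$. It suffices to take the $z_k$ independent and uniform in large balls.

*Step 1: Types of collisions.* Call $(x,x')$ a *collision* if $x\ne x'$ and $\Phi x=\Phi x'$. Up to a nonzero factor, the $k$th component of $\Phi x-\Phi x'$ is $F_k(z_k)$, where

$$
F_k(z)=\sum_t(x_t-x_t')\,e^{-Q_k(t)+z\cdot t}.
$$

This entire function is not identically zero, because its restriction to $\mathrm i\mathbb R^2$ is a nonzero Fourier series. For a collision, there are thus multi-indices $\alpha_k$, coordinates $i_k\in\{1,2\}$, and an integer $B\ge1$ such that

$$
\partial^{\alpha_k}F_k(z_k)=0,\qquad |\partial_{i_k}\partial^{\alpha_k}F_k(z_k)|\ge1/B\qquad(1\le k\le M). \tag{6}
$$

We call these data a *type* of the collision. There are countably many types.

*Step 2: Probability of a collision.* Fix a type. We claim that, uniformly in $w,w'\in P^{W_n}$,

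$$
\Pr\{\text{some collision of this type extends }(w,w')\}\le e^{-Cn+o(n)}. \tag{7}
$$

Consider $k$ with $\ell_k>0$. Let $T$ be the series for $\partial^{\alpha_k}F_k$ restricted to $W_n$. It depends only on $w$ and $w'$. The omitted terms and their first derivatives have sum at most $e_k=\exp(-n\ell_k+o(n))$. For large $n$, (6) therefore implies

$$
|T(z_k)|\le e_k,\qquad |\partial_{i_k}T(z_k)|\ge1/(2B). \tag{8}
$$

Fix the other coordinate of $z_k$. The second derivatives of $T$ are bounded uniformly in $n,w,w'$. So the range of coordinate $i_k$ is covered by a bounded number of intervals or discs, on each of which $\partial_{i_k}T$ varies by at most $1/(4B)$.

On a piece that contains a solution of (8), $T$ multiplies distances by at least $1/(4B)$. The solutions in that piece thus form a set of diameter at most $8Be_k$. Hence (8) has probability $O(e_k^{m_k})$. Multiplying over $k$ and using $\sum_k m_k\ell_k=C$ gives (7).

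*Step 3: Collisions are negligible for every texture.* Fix also positive rationals $b$ and $b'<C$. Count the patterns $w\in\mathcal L_n(b)$ for which the event in (7) occurs with some $w'\in\mathcal L_n(b')$. The expected count is at most $\exp\{(b+b'-C)n+o(n)\}$. By Markov's inequality and the Borel–Cantelli lemma, the count is almost surely at most

$$
\exp\{(b-(C-b')/2)\,n\}
$$

for all large $n$. Fix a bank for which this holds for all types and all $b,b'$.

Let $\Lambda$ be the union of the sets $\Lambda_{b'}$ over rational $b'<C$. Let $\mathcal N$ be the set of images that collide with a member of $\Lambda$. Both sets are $\sigma$-compact.

Let $\nu$ be ergodic, of any entropy. Given $b'$ and a type, choose a rational $b$ with

$$
h(\nu)<b<h(\nu)+(C-b')/2.
$$

If $x\in\Lambda_b$ has a collision of this type with a member of $\Lambda_{b'}$, then $x|_{W_n}$ is among the counted patterns for all large $n$. These patterns have $\nu$-probability tending to $0$, and $\nu(\Lambda_b)=1$. It follows that $\nu(\mathcal N)=0$. By ergodic decomposition, the same holds for every stationary $\nu$.

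*Step 4: Inversion.* Let $\mu$ be as in the Theorem, so that $\mu(\Lambda)=1$. Suppose $H_\nu=H_\mu$. Then $\nu$-almost every $x$ satisfies $\Phi x\in\Phi(\Lambda)$ and $x\notin\mathcal N$. Such an $x$ belongs to $\Lambda$, and it is the only member of $\Lambda$ with its response. Hence, for every cylinder set $Z$,

$$
\nu(Z)=H_\mu\big(\Phi(Z\cap\Lambda)\big).
$$

This formula also applies to $\mu$, so $\nu=\mu$. ∎

## Appendix II

This Appendix proves the Fourier estimate on which Theorem 2 rests. From now on, constants in $O(\cdot)$ depend only on the bank. We write

$$
\tau_k(t)=Q_k(t-u_k),\qquad \lambda=\log q,\qquad \chi(\theta)=\frac1q\sum_{l=1}^q e^{\mathrm i\theta v_l}.
$$

For $\xi=(\xi_k)\in\prod_k\mathbb K_k=\mathbb R^m$, let

$$
E(\xi)=\{t\in\mathbb Z^2:\ |\xi_k|e^{-\tau_k(t)}>1\text{ for some }k\}.
$$

To a *triple* $(\xi,\eta,s)$, with $\xi,\eta\in\mathbb R^m$ and $s\in\mathbb Z^2\setminus\{0\}$, we attach

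$$
\theta_t=\xi\cdot g(t)+\eta\cdot g(t-s),\qquad E=E(\xi)\cup(s+E(\eta)),\qquad L=\log(3+|\xi|+|\eta|).
$$

*Lemma 2:* Let the bank be regular and let $0<\delta<1$. For all large $q$ and almost every $v\in[0,1]^q$, there is $K$ such that every triple satisfies

$$
\#\{t\in E:\ |\chi(\theta_t)|^2>q^{\delta-1}\}\le3L\lambda^{-2}+K. \tag{9}
$$

We use the following consequence of [15, Th. 1.9]. For a quadratic form of signature $(2,2)$ shifted by a Diophantine vector, the number of integer points of norm at most $T$ with value in a given bounded interval is $O(T^2)$, apart from the points of at most four affine planes. Each such plane also contains $O(T^2)$ integer points of norm at most $T$. Therefore

$$
\#\{(t,t'):\ |t|,|t'|\le T,\ |\tau_k(t)-\tau_k(t')|\le1\}=O(T^2). \tag{10}
$$

*Proof of Lemma 2:* Let $n$ be large, and first fix a triple with $L\le n+1$.

*Step 1: Discarding sites.* The number $\theta_t$ is a sum of at most $2M$ terms, each an amplitude times a cosine. The log-amplitudes are $\log|\xi_k|-\tau_k(t)$ and $\log|\eta_k|-\tau_k(t-s)$. Let $b(t)$ be the largest of them. The set $E^+=\{t:b(t)>-1\}$ lies in two squares of side $O(\sqrt n)$. We discard a site $t\in E^+$ in each of the following cases:

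- (a) $b(t)\le10\lambda$;
- (b) two log-amplitudes at $t$ are within $10\lambda$ of each other;
- (c) the cosine of the leading term has modulus less than $1/q$;
- (d) the log-amplitude of the leading term at $t$ is within $1$ of its value at more than $\lambda^3$ other sites.

For (b), the difference of two log-amplitudes is a polynomial in $t$. If the two forms $Q_k$ differ, its quadratic part is a fixed nonzero form. Otherwise it is affine, with gradient bounded away from zero, because $s\neq0$ and $u_k-u_l\notin\mathbb Z^2$ for $k\neq l$. In either case, for one of the directions $(1,0),(0,1),(1,1)$, every line in that direction contains $O(\lambda)$ sites where the difference is at most $10\lambda$ in modulus. So (b) removes $O(\lambda\sqrt n)$ sites. The same argument applies to (a).

Case (c) concerns band-pass terms only. Irrational rotations are equidistributed uniformly in the starting point, so (c) removes $O(n/q)+o(n)$ sites. By (10), case (d) removes $O(n/\lambda^3)$ sites. For $q$ large, and then $n$ large, we have discarded at most $n/(2\lambda^2)$ sites, uniformly in the triple.

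*Step 2: Lacunary chains.* At a remaining site,

$$
b(t)-2\lambda\le\log|\theta_t|\le b(t)+\lambda.
$$

By (d), an interval of length $2\lambda$ contains $O(\lambda^4)$ of the numbers $\log|\theta_t|$, counted with multiplicity. Sort the sites by $|\theta_t|$ and distribute them cyclically among $B=\lfloor\lambda^5\rfloor$ chains. For large $q$, each chain $\theta^{(1)},\theta^{(2)},\dots$ satisfies $|\theta^{(1)}|\ge q^2$ and $|\theta^{(i+1)}|\ge q^2|\theta^{(i)}|$.

*Step 3: Large deviations.* Let $v$ be uniform and put $\chi_0=q^{(\delta-1)/2}$. In a given chain, let $r_i$ be the power of $2$ with $1/2<q|\theta^{(i)}|r_i\le1$. Let $\mathcal F_i$ be generated by the dyadic intervals of length $r_i$ that contain $v_1,\dots,v_q$, and let $\mathcal F_0$ be trivial. Let $A_i\in\mathcal F_i$ be the union of the atoms on which $|\chi(\theta^{(i)})|$ exceeds $\chi_0/2$ somewhere.

On $A_i$, we have $|\chi(\theta^{(i)})|>\chi_0/2-1/q$. Given $\mathcal F_{i-1}$, the $q$ terms $e^{\mathrm i\theta^{(i)}v_l}$ are independent, and their means have modulus at most $4/q$. Hoeffding's inequality, applied to the real and imaginary parts, gives

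$$
\Pr(A_i\mid\mathcal F_{i-1})\le4e^{-q^\delta/64}.
$$

Let $N$ be the number of these events that occur, over all chains. Hölder's inequality across the chains, followed by successive conditioning within each, yields

$$
\mathrm E\,e^{\lambda^3N}\le\big(1+4e^{B\lambda^3-q^\delta/64}\big)^{|E^+|}\le e^n \tag{11}
$$

for large $q$. Thus, outside an event of probability $e^{n-\lambda n/2}$, at most $n/\lambda^2$ sites of $E^+$ have $|\chi(\theta_t)|>\chi_0/2$.

*Step 4: All triples.* For large $n$, there are at most $e^{(2m+1)n}$ triples with $\xi,\eta\in q^{-1}\mathbb Z^m$, $L\le n+1$, and $|s|\le n$. If $\lambda>4m+6$, the Borel–Cantelli lemma shows that, almost surely, the last bound holds for all of them once $n$ is large.

Take any triple with $n=\lceil L\rceil$ large. Rounding $(\xi,\eta)$ to the grid changes each $\chi(\theta_t)$ by $O(1/q)$, and the original set $E$ lies in the rounded set $E^+$. This proves (9) when $|s|\le n$.

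If $|s|>n$, the $\eta$ term is at most $1/q$ on $E(\xi)$, and the $\xi$ term is at most $1/q$ on $s+E(\eta)$. Applying the bound to $(\xi,0)$ and to $(\eta,0)$ leaves at most $2n/\lambda^2$ exceptional sites. Finally, for bounded $L$, the size of $E$ is bounded. ∎

## Appendix III

This Appendix proves Theorem 2. We use only (9) and the Gaussian decay of the taps.

### A. Constants

Put $h_1=C+\varepsilon/4$. Choose $\delta,\gamma\in(0,1)$ with

$$
(1-\delta)h_1/C\ge1+6\gamma. \tag{12}
$$

Take $q$ large in terms of these numbers and the bank, and take $v$ satisfying (9). We will then choose four parameters $w,R,j_0,w'$, in this order. The letters $K$ and $c$ denote positive constants that may depend on everything chosen before $j_0$, and on nothing else.

Let $S(\xi)=\sum_km_k\log^+|\xi_k|$. Then $L\le S(\xi)+S(\eta)+O(1)$, and $e^{-(1+\gamma)S}$ is integrable on $\mathbb R^m$.

The set $E(\xi)$ consists of the lattice points in a union of ellipses with total perimeter $O(\sqrt{S(\xi)})$. By (3), this union has area at least $S(\xi)/C-O(\sqrt{S(\xi)})$. In particular,

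$$
|E(\xi)|\ge S(\xi)/(2C)-O(1). \tag{13}
$$

### B. Prescribing One Response

*Lemma 3:* There are a norm $\|\cdot\|_*$ on $\mathbb R^m$, a number $\beta<1$, and a linear map $y\mapsto\pi^y\in\ell^1(\mathbb Z^2)$ such that

$$
\Phi_0\pi^y=y,\qquad \|\Phi_s\pi^y\|_*\le\beta\|y\|_*\quad(s\ne0).
$$

*Proof:* If $(\xi,\eta)\ne0$, the sequence $(\theta_t)$ is not identically zero. Otherwise, large multiples of $(\xi,\eta)$ would contradict (9) and (13), since $\chi(0)=1$. Hence the space $\mathcal G=\{\xi\cdot g:\xi\in\mathbb R^m\}\subset\ell^2(\mathbb Z^2)$ has dimension $m$, and it meets each of its nontrivial shifts only in $0$.

Let $y\mapsto\pi^y$ be the inverse of $\Phi_0:\mathcal G\to\mathbb R^m$, and set $\|y\|_*=\|\pi^y\|_2$. Then $\|\Phi_s\pi^y\|_*$ is the norm of the orthogonal projection of $\pi^y(\cdot+s)$ on $\mathcal G$. So $y\mapsto\Phi_s\pi^y$ has operator norm less than $1$ for each $s\ne0$. This norm tends to $0$ as $|s|\to\infty$. ∎

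Let $N=(N_t)$ be independent and uniform on $\{v_1,\dots,v_q\}$. By (9) and (13), for large $q$,

$$
|\mathrm E\,e^{\mathrm i\xi\cdot\Phi N}|^2\le Ke^{-6S(\xi)}.
$$

Thus $\Phi N$ has a continuously differentiable density. It is positive on some open ball $B_0$ with center $y_0$.

Let $\Omega$ be the union of the half-open unit cubes of the integer grid that meet $\{\|y\|_*\le R\}$. For $y\in\overline\Omega$, approximate $\pi^{y-y_0}$, within $1$ at every site, by a finitely supported rational image $U$ with $y\in\Phi U+B_0$. By compactness, a finite set $\mathcal U$ of such images serves for all $y\in\overline\Omega$.

By Lemma 3, there is $K_0$, independent of $R$, such that

$$
\|\Phi_sU\|_*\le\beta R+K_0\quad(U\in\mathcal U,\ s\ne0),\qquad \|\Phi x\|_*\le K_0\quad(x\in[0,1]^{\mathbb Z^2}). \tag{14}
$$

Fix $R$ with $\beta R+2K_0+1\le R$.

Let $\mathsf P$ be the law of $(U,N)$, with $U$ uniform on $\mathcal U$ and independent of $N$. Under $\mathsf P$, the vector $Y=\Phi(U+N)$ has a continuously differentiable density $\rho$ with compact support, and $\rho$ is bounded away from zero on $\overline\Omega$.

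A *cell of level $j$* is a half-open dyadic cube $I\subset\Omega$ of side $2^{-j}$. Its core $I^\circ$ consists of the points of $I$ at distance at least $4^{-j}$ from its boundary. For $j\ge2$, define

$$
d\mathsf P_I=\varphi_I(Y)\,d\mathsf P,\qquad \varphi_I=\frac{\mathbf 1_{I^\circ}}{|I^\circ|\,\rho}.
$$

Under $\mathsf P_I$, the vector $Y$ is uniform on $I^\circ$. Moreover, $\int\varphi_I(y)\,dy\le K$.

For a finite signed measure $\sigma$, its *detail* $D_j\sigma$ is the vector, indexed by the cells $I$ of level $j$, with entries

$$
\sigma(I)-2^{-m}\sigma(\text{parent of }I).
$$

It belongs to the space $\mathcal D_j$ of vectors that sum to zero over the children of each cell of level $j-1$.

### C. A Family of Textures

Let $P$ consist of $0$, $1$, and all numbers $U_t+v_l$ with $U\in\mathcal U$. This set is finite and contains the $v_l$. Let $n_0$ be the number of cells of level $j_0$, plus $|P|^{|V|}$. The parameters of the family are

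$$
a\in\mathbb R^{n_0+1},\quad \|a\|_1\le1;\qquad d=(d_j)_{j>j_0},\quad d_j\in\mathcal D_j,\quad \|d_j\|_1\le1.
$$

They range over a compact product space. We write $a_i^\pm$ and $d_j^\pm$ for positive and negative parts. The field $X=X(a,d)$ is built from three independent layers, each overwriting the previous ones.

*1) Background.* Give each site an independent uniform label in $[0,1]$ and an independent type. For $1\le i\le n_0+1$, the type is $2i$ with probability $a_i^+$ and $2i-1$ with probability $a_i^-$. Otherwise it is $0$. For each $t$, let $t^*$ be the site with the smallest label in $t+[-w',w']^2$. If $t^*$ has type $i$, the background value at $t$ is

$$
\lfloor(t_1-t_1^*)/2^i\rfloor \bmod 2.
$$

This is a mosaic of vertical stripes.

*2) Sparse noise.* Select sites independently with probability $(C+\varepsilon/2)/\lambda$. A site is *active* if it is selected, or if it lies in a $w\times w$ square containing fewer than $h_1w^2/\lambda$ selected sites. Every $w\times w$ square then contains at least $h_1w^2/\lambda$ active sites. By Hoeffding's inequality, we can fix $w$ so that the density of active sites is at most $(C+3\varepsilon/4)/\lambda$. Active sites receive independent uniform values in $\{v_1,\dots,v_q\}$.

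*3) Patches.* For each site $t_0$ and each $j>j_0$, place a mark $(t_0,j)$ independently with probability $j^{-6}$. Its *guard* is the closed disc $B(t_0,j^2)$. Keep the mark if its guard meets the guard of no other mark of level at least $j$. The guards of the kept marks are disjoint.

For each kept mark, independently, choose a cell $I$ of level $j$ with distribution

$$
d_j^++(1-\|d_j^+\|_1)\,\delta_{I_j}, \tag{15}
$$

where $I_j$ is a fixed cell of level $j$. Draw $(U,N)$ from $\mathsf P_I$, and set $X_{t_0+t}=U_t+N_t$ for $|t|\le j$. These sites form the *patch* of the mark. We take $j_0$ large enough that every $U\in\mathcal U$ is supported in $B(0,j_0)$.

The expected number of marks that conflict with a given mark of level $j$ is $\sum_{i\ge j}O(i^4)\,i^{-6}=O(1/j)$. So, for large $j_0$, the probability $\kappa_j$ that the origin is the center of a patch of level $j$ satisfies

$$
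\kappa_j\ge j^{-6}/2. \tag{16}
$$

The field $X$ takes values in $P$. It is a translation-equivariant function of an i.i.d. field, so it is stationary and mixing.

Its entropy is at most the sum of the entropies of the three layers, with a blank symbol at the sites that a layer does not use.

- The noise layer has entropy at most $C+3\varepsilon/4$ plus the binary entropy of its density. The latter tends to $0$ as $q\to\infty$.
- The patch layer has a fixed alphabet and density $O(j_0^{-3})$. Its entropy tends to $0$ as $j_0\to\infty$.
- Vertical neighbors in the background differ with probability $O(1/w')$. Its entropy tends to $0$ as $w'\to\infty$.

We may therefore assume, for all $(a,d)$, that $h(X)<C+\varepsilon$, and that a given site is overwritten with probability less than $\varepsilon/4$.

### D. Smoothness of the Responses

*Lemma 4:* Let $j_0$ be large. Condition on the active set, the marks, and the chosen cells, and let $\sigma$ be the conditional law of $Z=\Phi_sX$. Then $\sigma$ is absolutely continuous and is carried by $\Omega$. Moreover:

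1. If $s$ is not the center of a patch, then $\|D_i\sigma\|_1\le K2^{-ci}$ for all $i>j_0$.
2. If $s$ is the center of a patch of level $j$ with cell $I$, then $\sigma(I)=1$, and $\|D_i\sigma\|_1\le K2^{-ci}$ for all $i>j$.

*Proof:* The site $s$ lies in at most one kept guard. We call the corresponding patch, if there is one, the *own patch* of $s$. Condition further on the background and on the contents of all other patches.

The field $X$ is the sum of an image with values in $[0,1]$ and of the translated images $U$ of the patches. The centers of the other patches are at distance more than $j_0^2$ from $s$. For large $j_0$, their images $U$ contribute at most $1$ to $\|Z\|_*$. So, if $s$ is not a center, (14) gives $\|Z\|_*\le R$ and $Z\in\Omega$.

We next count the noise that is still random. If another patch, of level $j$, meets $B(s,r)$, then $j^2<r+j$. Its guard therefore lies in $B(s,4r)$. The guards are disjoint, so these patches satisfy $\sum j^4\le16r^2$, and together they contain at most $144r^2/j_0^2$ sites.

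Call a site *free* if it is active and lies in no patch other than the own patch. Let $n(\eta)$ be the number of free sites in $s+E(\eta)$. Tile the plane by $w\times w$ squares and use the area bound preceding (13). This gives

$$
n(\eta)\ge\frac{h_1S(\eta)}{\lambda C}-K\sqrt{S(\eta)}-K-O\big(S(\eta)/j_0^2\big).
$$

By (12), for large $j_0$,

$$
(1-\delta)\lambda\,n(\eta)\ge(1+5\gamma)S(\eta)-K. \tag{17}
$$

We also use the following implication, for probability measures $\sigma'$ carried by a fixed bounded set:

$$
|\widehat{\sigma'}(\eta)|^2\le B^2e^{-(1+3\gamma)S(\eta)}\ \text{ for all }\eta\quad\Longrightarrow\quad\|D_i\sigma'\|_1\le KB\,2^{-\gamma i}. \tag{18}
$$

Indeed, the hypothesis gives $\int(1+|\eta|)^{2\gamma}|\widehat{\sigma'}|^2\le KB^2$. By Plancherel's theorem, $\sigma'$ has a density $f$ with $\|f(\cdot+y)-f\|_2\le KB|y|^\gamma$. The same bound holds in $L^1$, since the support is bounded. Finally, $\|D_i\sigma'\|_1$ is at most the sum of these $L^1$ norms over $y\in2^{-i}\{-1,0,1\}^m$.

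*Case 1: There is no own patch.* Each free site $t$ contributes a factor $\chi(\eta\cdot g(t-s))$ to $\hat\sigma(\eta)$. By (9) and (17),

$$
|\hat\sigma(\eta)|^2\le K\exp\{-(1-\delta)\lambda\,n(\eta)+3S(\eta)/\lambda\}\le Ke^{-(1+3\gamma)S(\eta)}. \tag{19}
$$

Now apply (18).

*Case 2: There is an own patch, and $s$ is not its center.* Translate so that the center is $0$. First give its pair $(U,N)$ the law $\mathsf P$ instead of $\mathsf P_I$, and put

$$
\Psi(\xi,\eta)=\mathrm E_{\mathsf P}\,e^{\mathrm i\xi\cdot Y+\mathrm i\eta\cdot Z}.
$$

The modulus of $\Psi$ is at most the modulus of the product of the following factors:

- $\chi(\xi\cdot g(t)+\eta\cdot g(t-s))$, for $t$ in the patch;
- $\chi(\xi\cdot g(t))$, for $t$ outside the patch, coming from the undisplayed part of $N$;
- $\chi(\eta\cdot g(t-s))$, for free sites $t$ outside the patch.

The sites of $E(\xi)$ give $|E(\xi)|$ distinct factors of the first two kinds. The free sites of $s+E(\eta)$ give $n(\eta)$ distinct factors of the first and third kinds. Apply (9) to the triples $(\xi,\eta,s)$, $(\xi,0,s)$, and $(0,\eta,s)$. We obtain

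$$
|\Psi(\xi,\eta)|^2\le K\exp\big\{-(1-\delta)\lambda\max(|E(\xi)|,n(\eta))+9L/\lambda\big\}.
$$

Bound the maximum below by $\gamma'|E(\xi)|+(1-\gamma')n(\eta)$, where $\gamma'=\gamma/(1+5\gamma)$. By (13) and (17), for large $q$,

$$
|\Psi(\xi,\eta)|^2\le Ke^{-6S(\xi)}e^{-(1+3\gamma)S(\eta)}.
$$

By Fourier inversion in $\xi$, the complex measure $\mathrm E_{\mathsf P}[e^{\mathrm i\eta\cdot Z};\,Y\in dy]$ has a density bounded by $Ke^{-(1+3\gamma)S(\eta)/2}$. The integral of $\varphi_I$ against this measure is $\hat\sigma(\eta)$. Since $\int\varphi_I\le K$, we can apply (18) with a constant independent of the cell.

*Case 3: $s=0$ is the center of a patch of level $j$.* The bounded images $X$ and $U+N$ agree on $B(0,j)$, so

$$
|Z-Y|\le Ke^{-cj^2}. \tag{20}
$$

For large $j_0$ this is less than $4^{-j}$, and hence $Z\in I$. Under $\mathsf P$, the computation (19) applies to $Z$. Since $\mathsf P_I\ll\mathsf P$, the law $\sigma$ is absolutely continuous.

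Suppose first that $j<i\le j^{3/2}$. By (20), $Y$ and $Z$ lie in different cells of level $i$ with probability at most $K2^ie^{-cj^2}\le K2^{-i}$. The law of $Y$ is uniform on $I^\circ$. Its detail of level $i$ has norm at most $K2^{-j}$, by comparison with the uniform law on $I$. That norm is also at most $K2^{j-i}$, by comparison with translates. It is therefore at most $K2^{-i/2}$, which proves the claim in this range.

Suppose now that $i>j^{3/2}$. For $r>0$, let $Y_r=\Phi(U+N\mathbf 1_{B(0,r)})$, so that $|Y-Y_r|\le Ke^{-cr^2}$. On $I^\circ$, both $\varphi_I$ and its Lipschitz constant are at most $K2^{mj}$. Since $\rho$ is bounded, $Y$ is within $Ke^{-cr^2}$ of the boundary of $I^\circ$ with $\mathsf P$-probability at most $Ke^{-cr^2}$. Hence

$$
\mathrm E_{\mathsf P}|\varphi_I(Y)-\varphi_I(Y_r)|\le K2^{mj}e^{-cr^2}.
$$

Under $\mathsf P$, condition on $U$ and on the restriction of $N$ to $B(0,r)$. This fixes $Y_r$ and removes $O(r^2+1)$ factors from (19). So (18) applies to the conditional law of $Z$ with $B=Ke^{K_1r^2}$, where $K_1=O(\lambda)$. Weighting these conditional laws by $\varphi_I(Y_r)$, we find

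$$
\|D_i\sigma\|_1\le K2^{mj}\big(e^{-cr^2}+e^{K_1r^2}2^{-\gamma i}\big).
$$

Choose $r$ so that $e^{K_1r^2}=2^{\gamma i/2}$. Since $j<i^{2/3}$, the right side is at most $K2^{-ci}$. ∎

### E. Matching the Distributions

*Proof of Theorem 2:* Let $H(a,d)$ be the response distribution of $X(a,d)$, and put

$$
\Sigma(a,d)=H(a,d)-H(-a,-d).
$$

Given the marks, a finite window meets finitely many patches. By dominated convergence, the law of $X(a,d)$ is therefore weakly continuous in $(a,d)$. By Lemma 4, $H(a,d)$ is carried by $\Omega$ and gives no mass to cell boundaries. Thus each cell mass of $\Sigma$ is a continuous odd function of $(a,d)$.

Fix $i>j_0$, and split $\Sigma$ according to whether the origin is the center of a patch of level $j\ge i$. The entries of $d_j$ sum to zero, so the distributions (15) for $d_j$ and $-d_j$ differ by exactly $d_j$. The response at a center lies in its chosen cell. Hence the centers of level $j$ contribute to $\Sigma$ a measure whose masses on the cells of level $j$ are $\kappa_jd_j$.

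The detail of level $i$ of this measure is $\kappa_id_i$ if $j=i$, and zero if $j>i$. Lemma 4 bounds all other contributions. By (16), if $j_0$ is large,

$$
\|D_i\Sigma(a,d)-\kappa_id_i\|_1\le K2^{-ci}<\kappa_i\qquad\text{for all }i>j_0. \tag{21}
$$

Here it matters that $K$ and $c$ do not depend on $j_0$ or $w'$. We now fix $j_0$.

For $J>j_0$, set $d_j=0$ for $j>J$, and consider the sphere

$$
\max\{\|a\|_1,\|d_{j_0+1}\|_1,\dots,\|d_J\|_1\}=1.
$$

Map a point of this sphere to the following data:

- the masses of $\Sigma$ on the cells of level $j_0$;
- the difference between the marginals of $X(a,d)$ and $X(-a,-d)$ on $V$;
- the details $D_i\Sigma$, for $j_0<i\le J$.

This map is continuous and odd. The sphere and the target space both have dimension $n_0+\sum_{j_0<i\le J}\dim\mathcal D_i$. By the Borsuk–Ulam theorem, the map has a zero. At that zero, (21) forces $\|d_i\|_1<1$ for every $i$, and so $\|a\|_1=1$. Moreover, $\Sigma$ vanishes on every cell of level at most $J$.

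Let $J\to\infty$ along a subsequence on which these zeros converge. The limit $(a,d)$ has $\|a\|_1=1$, and $\Sigma(a,d)$ vanishes on every cell. Hence $\Sigma(a,d)=0$. Let $\mu^+$ and $\mu^-$ be the laws of $X(a,d)$ and $X(-a,-d)$. They are mixing and have properties 1–3.

Since $\|a\|_1=1$, their backgrounds use disjoint sets of types. On a horizontal segment of $2^{2n_0+3}$ sites, stripes of two different types disagree at exactly half of the sites, whatever their phases. As $w'\to\infty$, the site $t^*$ is constant along the segment with probability tending to $1$, independently of $(a,d)$. Each field differs from its background on an expected proportion less than $\varepsilon/4$ of the segment.

So, if $w'$ was chosen large enough, any coupling of the two fields has an expected proportion of disagreements at least $1/2-\varepsilon$ on the segment. This proves property 4. ∎

## Appendix IV

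This Appendix proves Theorem 3. Constants in $O(\cdot)$ may now depend on $r_0$. The perturbed taps are at most twice the original ones in modulus, so all tail bounds remain valid.

*Statement 1.* In Appendix I, take as the type of a collision a site $t_0$ with $x_{t_0}\ne x'_{t_0}$. For large $n$, this site lies in $W_n$. Condition on all multipliers except the $\zeta_{k,t_0}$. The $k$th response difference, restricted to $W_n$, is then uniform in a ball of $\mathbb K_k$ whose radius is bounded below. It has modulus at most $e_k$ with probability $O(e_k^{m_k})$, independently over $k$, with a constant depending also on $t_0$ and $P$. This gives (7), and Steps 3 and 4 are unchanged.

*Statement 2.* It suffices to prove that, for each $\delta$ and all large $q$, inequality (9) holds almost surely for some *rational* levels $v_l\in[0,1]$. Appendix III then produces textures with finitely many rational values. We multiply them by a common denominator, and let $\varepsilon$ run through a sequence tending to $0$.

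Let $T=\lceil e^{\lambda^4}\rceil$, and draw the $v_l$ independently and uniformly from $\{0,1/T,\dots,(T-1)/T\}$. The function $\chi$ is $1$-Lipschitz and has period $2\pi T$. If $\operatorname{dist}(\theta,2\pi T\mathbb Z)\ge q$, its expectation at $\theta$ has modulus at most $\pi/q$.

Apply Hoeffding's inequality at the $O(qT)$ points of a grid of mesh $1/q$ in one period. Since $qTe^{-q^\delta/64}\to0$ and $q^2/T\to0$, we can fix distinct levels such that

$$
|\chi(\theta)|^2\le q^{\delta-1}\qquad\text{whenever }\operatorname{dist}(\theta,2\pi T\mathbb Z)\ge2q. \tag{22}
$$

Now fix a triple with $L\le n+1$. Define $b(t)$ and $E^+$ from the unperturbed envelopes, as in Appendix II. Discard the $O(\lambda^4\sqrt n)$ sites of $E^+$ with $b(t)\le\log T$.

At a remaining site, condition on all multipliers except that of the leading term. Then $\theta_t$ has a uniform or semicircular density, of half-width at least $r_0T$. Therefore

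$$
\Pr\{\operatorname{dist}(\theta_t,2\pi T\mathbb Z)<3q\}=O(q/T).
$$

The variable $\theta_t$ involves only the multipliers at $t$ and $t-s$. Taking alternate sites along each progression $t+\mathbb Zs$ splits these variables into two families, each consisting of independent variables. Let $N$ be the number of the above events that occur. The Cauchy–Schwarz inequality gives

$$
\mathrm E\,e^{\lambda^3N}\le\big(1+O(qe^{2\lambda^3}/T)\big)^{|E^+|}\le e^n
$$

for large $q$. This replaces (11).

The union bound in Step 4 of Appendix II now applies. The rounding and the removal of distant terms in that step change $\theta_t$ by $O(1/q)$, which is less than the margin between $3q$ and $2q$. Together with (22), this proves (9). ∎
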